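# Rotting bandits are harder than stochastic ones when memory is short

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rested rotting bandits, the mean of an arm may decrease, by at most $L$, each time the arm is pulled. Seznec et al. (2019) showed that their FEWA algorithm has regret $\widetilde O(\sigma\sqrt{KT}+KL)$, as in stationary bandits. Its efficient variant stores $O(K\log T)$ statistics, whereas stationary bandits can be solved with $O(\log T)$ bits. We determine how far this memory can be reduced when $K\gg\log T$. If the number of bits per arm is a constant strictly between $\log_2q$ and $\log_2(q+1)$, for an integer $q\ge1$, we prove that the minimax regret is
$$\widetilde\Theta\Big(\sigma\sqrt{KT}+KL\,(T/K)^{2/(2^{q+1}-1)}\Big).$$
In particular, every policy with $0.99K$ bits suffers regret $\widetilde\Omega(LK^{1/3}T^{2/3})$, even without noise, while $K+O(\log T)$ bits restore the $\sqrt{KT}$ rate. Matching both terms of FEWA's bound up to logarithmic factors takes $\log_2\log_2\log_2T+o(1)$ bits per arm when $\log_2^2T\le K\le\sqrt T$.

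## 1 Introduction

Rested rotting bandits model actions that wear out with use. Heidari et al. (2016) solved the noiseless problem, where the minimax regret is of order $KL$. Levine et al. (2017) added noise and obtained regret $\widetilde O(K^{1/3}T^{2/3})$ for means in a bounded range. Seznec et al. (2019) required only a bounded decay per pull and reached $\widetilde O(\sigma\sqrt{KT}+KL)$ with FEWA. They concluded that rotting does not make the problem harder. They also addressed the cost of their method with EFF-FEWA, which keeps $O(K\log T)$ statistics. The later EFF-RAW-UCB (Seznec et al., 2020) has better constants and the same order of memory. We know of no smaller upper bound, and of no memory lower bound specific to this setting.

For *stationary* bandits, $O(\log T)$ bits suffice for nearly optimal regret (Liau et al., 2018). Memory that grows with $K$ becomes necessary under an additional restriction, such as few passes over a stream of arms (Agarwal et al., 2022) or few batches (Huang et al., 2026). Even against an adversary, polylogarithmic memory gives sublinear regret with respect to the best fixed arm (Brukhim et al., 2026). One might therefore expect the factor $K$ in the memory of EFF-FEWA to be removable.

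In this paper, we show that it is not, even for a learner that may pull any arm at any round and adapt after every reward. Our main result is a lower bound for every number of bits per arm. We match it up to logarithmic factors with a new algorithm, *nested sleeping thresholds* (NEST). The regret exponent turns out to be a *staircase* function of the memory: it drops whenever the learner can afford one more label per arm, and it is constant in between. The first step separates rotting bandits from stationary ones by a polynomial factor in regret.

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge K$ rounds, and we write $n\triangleq T/K$. At round $t$ the learner pulls an arm $i(t)$ and observes
$$r_t=m_t+\varepsilon_t,\qquad m_t\triangleq\mu_{i(t)}(N_{i(t),t}),$$
where $N_{i,t}$ counts the pulls of arm $i$ before round $t$. The noise satisfies $\mathbb E[e^{\lambda\varepsilon_t}\mid\text{past}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The functions $\mu_i$ are fixed before the game.

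**Assumption 1.** For parameters $L>0$ and $B\in[L,\infty]$, and for all $i$ and $k\ge0$,
$$\mu_i(0)\in[0,L],\qquad 0\le\mu_i(k)-\mu_i(k+1)\le L,\qquad \mu_i(k)\ge L-B.$$

The case $B=\infty$ is the setting of Seznec et al. (2019). The case $B=L$ is the bounded-range setting of Levine et al. (2017).

**The learning problem.** Let $J^\star$ be the largest sum of means that $T$ pulls can collect. The regret is $R_T\triangleq J^\star-\sum_{t\le T}m_t\ge0$.

An *$M$-bit policy* has a state $S_t$ in a set of size at most $2^M$, a fixed initial state, and a random seed $\omega$. It acts through arbitrary measurable maps,
$$i(t)=\pi_t(S_{t-1},\omega),\qquad S_t=\phi_t(S_{t-1},r_t,\omega).$$
The clock, the seed, computation, and knowledge of $(K,T,L,B,\sigma)$ are free. This is the fully sequential model of Huang et al. (2026). We write $\mathcal R(M)$ for the infimum, over $M$-bit policies, of the worst-case expected regret.

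**Known regret bounds.** Two results describe the problem without a memory constraint.

**Proposition 1** (Seznec et al., 2019, Thm. 1). *FEWA satisfies $\mathbb E[R_T]\le13\sigma(\sqrt{KT}+K)\sqrt{\log T}+2KL$.*

**Proposition 2** (Lattimore and Szepesvári, 2020, Thm. 15.2 and its proof). *Every policy has $\mathbb E[R_T]\ge\sigma\sqrt{(K-1)T}/27$ on some stationary Gaussian instance with variance $\sigma^2$ and means in $[0,\sigma/\sqrt n]$.*

Our bounds are stated through the following quantities, for integers $q\ge1$:
$$\kappa_q\triangleq n^{1/(2^{q+1}-1)},\qquad \Phi_q\triangleq K\kappa_q\min(B,L\kappa_q).$$
The notations $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log T$.

## 3 NEST: Nested sleeping thresholds

NEST repeatedly chooses a threshold and pulls each arm until its mean is known to be below it. Arms found far below the threshold are put to sleep. Each arm carries only a label in $\{1,\dots,q\}$, which says when it will wake up. Let
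$$P\triangleq\lceil\kappa_q\rceil,\qquad\beta\triangleq\sigma\big(1+\sqrt{8\ln T}\big),\qquad V\triangleq\min(B,2LP)+\frac{4\beta\sqrt n}{P},\qquad\rho\triangleq64PV.$$

The *roots* are the intervals $(L-(k+1)V,\,L-kV]$ for $k\ge0$. A *cell* of generation $h\ge0$ is an interval obtained by halving a root $h$ times. For such a cell $I$, the ratio $\rho/|I|=64P2^h$ is an integer. Let $\operatorname{next}(I)$ be the largest cell whose upper endpoint is the lower endpoint of $I$. It is either a root or the lower half of a strict ancestor of $I$.

NEST keeps nested cells $I_1\supseteq\dots\supseteq I_q$, with lower endpoints $a_1\le\dots\le a_q$. Arms with label $q$ are awake. An arm with label $j<q$ sleeps until $I_j$ changes.

**Algorithm 1: NEST.** Start with all cells equal to $(L-V,L]$, all labels equal to $q$, and counters $k_1=\dots=k_{q-1}=0$. Repeat the following steps.

1. *Make a pass.* Call VISIT once on each awake arm, in order of index. Abandon the pass if it is unfinished after $K\rho/|I_q|$ pulls have been made and processed.
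2. If the pass was finished, set $I_q\leftarrow\operatorname{next}(I_q)$. Otherwise replace $I_q$ by its upper half.
3. For $j=q-1,\dots,1$, provided that $I_{j+1}$ has just changed:
   - If $I_{j+1}\not\subseteq I_j$, set $I_j\leftarrow I_{j+1}$.
   - Otherwise increment $k_j$. If now $k_j=\rho/|I_j|$, replace $I_j$ by its half that contains $I_{j+1}$.
   - If $I_j$ has changed, set $k_j\leftarrow0$ and turn every label $j$ into $q$.

**Algorithm 2: VISIT$(i)$.** Start with $W=0$ and $s=0$.

1. Pull arm $i$ and observe $r$. Set $s\leftarrow s+1$ and $W\leftarrow\max(0,W+[a_q-r])$.
2. If $r+\beta>a_q$ and $W\le\beta\sqrt s$, go back to step 1.
3. Otherwise give arm $i$ the smallest label $j$ with $r+\beta\le a_j$, or the label $q$ if there is none. End the visit.

Here $[\cdot]$ rounds to the nearest multiple of $\sigma/\sqrt T$. When $\sigma=0$ we keep $W=0$.

Scanning the arms against a common threshold follows Liau et al. (2018). The statistic $W$ is the CUSUM of Page (1954), and it replaces FEWA's family of windows. The nested cells resemble multilevel bucket queues (Denardo and Fox, 1979). The rule that halves a cell after $\rho/|I_j|$ changes of the next cell is what produces the optimal exponents.

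**Memory usage.** The labels take $q^K$ values. Each root that is entered receives at least one pull, and no cell has generation above $\log_2n$ (Lemma 4). Hence every cell and counter fits in $O(\log T)$ bits. So does $W$, which is stored only while it lies in $[0,\beta\sqrt T]$. In total, NEST uses $K\log_2q+O(q\log T)$ bits.

## 4 Regret analysis

We state the lower bound and the matching upper bound, and sketch their proofs in Sect. 4.1. In Sect. 4.2 we deduce how much memory FEWA's guarantee requires.

**Theorem 1.** *Let $q\ge1$ be an integer, $\eta\in(0,1]$, and $T\ge K\ge100\,q\log_2(T)/\eta$. For every policy with $M\le(\log_2(q+1)-\eta)K$ bits, there is a noiseless instance satisfying Assumption 1 on which*
$$\mathbb E[R_T]\ \ge\ \frac1{36}\left(\frac{\eta}{320\,q\log_2T}\right)^{3}\Phi_q .$$

The same bound holds under Gaussian noise of any variance, because a policy for the noiseless problem can generate that noise from its seed.

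**Theorem 2.** *There is a universal constant $C$ such that, for every $q\ge1$, NEST uses at most $K\log_2q+Cq\log T$ bits and, on every instance satisfying Assumption 1,*
$$\mathbb E[R_T]\ \le\ Cq\log T\,\Big(\Phi_q+\sigma\sqrt{KT\log T}\Big).$$

**Corollary 1.** *Fix $b>0$ such that $2^b$ is not an integer, and let $q=\lfloor2^b\rfloor$. There is a constant $C_b$ such that, for $T\ge K\ge C_b\log T$ and $\sigma\le L\sqrt n$,*
$$\mathcal R(bK)=\widetilde\Theta\big(\sigma\sqrt{KT}+\Phi_q\big).$$

*Proof.* For the lower bound, combine Proposition 2 with Theorem 1 for $\eta=\log_2(q+1)-b$. For the upper bound, NEST fits in $bK$ bits once $(b-\log_2q)K\ge Cq\log T$. ∎

The first steps of the staircase are as follows.

| Bits per arm | $\Phi_q$ for $B=\infty$ | $\Phi_q$ for $B=L$ |
|---|---|---|
| $0<b<1$ | $LK^{1/3}T^{2/3}$ | $LK^{2/3}T^{1/3}$ |
| $1<b<\log_23$ | $LK^{5/7}T^{2/7}$ | $LK^{6/7}T^{1/7}$ |
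| $\log_23<b<2$ | $LK^{13/15}T^{2/15}$ | $LK^{14/15}T^{1/15}$ |

**Comparison to stochastic bandits.** Take $\sigma=L=1$ and $B=\infty$. Stationary instances allow regret $\widetilde O(\sqrt{KT})$ with $O(\log T)$ bits. For rotting instances, the minimax regret is $\widetilde\Theta(K^{1/3}T^{2/3})$ throughout the range $C\log T\le M\le0.99K$. It falls to $\widetilde\Theta(\sqrt{KT})$ at $M=K+O(\log T)$. The equivalence between the two problems therefore has a sharp threshold at one bit per arm.

**Comparison to Levine et al. (2017).** When $B=L$, Theorem 2 with $q=1$ gives regret $\widetilde O((\sigma+L)\sqrt{KT})$ with only $O(\log T)$ bits. Replacing bounded range by bounded decay does not affect FEWA's regret bound. It does raise the memory needed for the $\sqrt{KT}$ rate from $O(\log T)$ to about $K$ bits.

**Comparison to deterministic rotting bandits.** The greedy policy of Heidari et al. (2016) stores one real number per arm, and its regret does not grow with $T$. In the regime of Corollary 1, any constant number of bits per arm forces regret polynomial in $T/K$, up to logarithmic factors, even when $\sigma=0$ and $B=L$.

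### 4.1 Sketch of the proofs

**Lower bound (App. A).** Any arm might stop decaying at any moment. A good policy must therefore bring nearly all arms below a given level before it spends much under that level.

We assign the arms at random to $q+1$ classes, which decay in steps of very different sizes. Arms with small steps must be revisited often. Arms with large steps cannot be revisited that often, because they sit far below the others. Starting from a suitable round, the order in which the arms are first pulled thus reveals their classes. The state at that round must then hold about $K\log_2(q+1)$ bits.

Huang et al. (2026) also recover a hidden set of arms from a sampling profile, in their case through the states at batch boundaries. Our last step is a compression argument in the style of Gennaro and Trevisan (2000).

The obstacle specific to our setting is that *rested arms are themselves a memory*. A policy can write information into an arm's pull count and read it back from later rewards. We neutralize this by giving the steps geometric lengths, so that the position within a step carries no information. We then choose a round at which the current step of nearly every arm in classes $1,\dots,q$ is determined by its class.

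**Upper bound (Apps. B and C).** Regret comes only from pulls below the final threshold. While a cell $I_j$ is in use, the cell $I_{j+1}$ takes at most $\rho/|I_j|$ values. Waking an arm that lies in $I_j$ therefore costs about $\rho$ in total, and only $O(\log T)$ cells contain the final threshold.

It remains to protect the deepest arms, which have label 1. If $I_{j+1}$ changes $\nu$ times inside a root, then $I_j$ changes at most $\sqrt{\nu/P}$ times. Iterating from $n\le P^{2^{q+1}-1}$ shows that these arms are woken only $O(P)$ times per root.

### 4.2 The memory needed for FEWA's guarantee

Proposition 1 has no term that couples $L$ with a power of $T$. We can locate the memory needed for this property to within $o(1)$ bits per arm.

**Corollary 2.** *Fix $A\ge2$, and let $T\to\infty$ with $\log_2^2T\le K\le\sqrt T$. For any $B\in[L,\infty]$, the least $M$ such that $\mathcal R(M)\le(\sigma\sqrt{KT}+KL)\log_2^AT$ for every $\sigma\ge0$ is*
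$$K\big(\log_2\log_2\log_2T+o(1)\big).$$

*Proof.* Write $\lambda=\log_2T$ and $u=\log_2\lambda$.

For $q=\lceil u\rceil$ we have $\kappa_q\le2$, so $\Phi_q\le4KL$. For large $T$, Theorem 2 gives the required regret with $K\log_2q+O(u\lambda)=K(\log_2u+o(1))$ bits.

Conversely, take $\sigma=0$, $q=\lfloor u-2\log_2u\rfloor$ and $\eta=1/u$. Since $n\ge\sqrt T$ and $2^{q+1}\le2\lambda/u^2$, we have $\kappa_q\ge\lambda^{u/4}$. Theorem 1 applies for large $T$. It shows that $(\log_2(q+1)-\eta)K=K(\log_2u-o(1))$ bits force regret $\Omega\big(KL\lambda^{u/4}/(u^2\lambda)^3\big)$, which eventually exceeds $KL\lambda^A$. ∎

## 5 Conclusion

We characterized the trade-off between memory and minimax regret in rested rotting bandits, up to logarithmic factors, for $K\gg\log T$ and away from the jumps of the staircase. The $O(\log T)$ statistics per arm of EFF-FEWA can be reduced to one bit per arm for the $\sqrt{KT}$ rate, and to $\log_2\log_2\log_2T+o(1)$ bits per arm for the full guarantee. Neither amount can be lowered by a constant number of bits per arm.

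Unlike FEWA, NEST needs to know $T$ and $L$, and we give no problem-dependent bound for it. We leave open the memory cost of these two properties, as well as the exact logarithmic factors.

## A Proof of the lower bound

Let $\delta\triangleq\eta/(320\,q\log_2T)$. We must exhibit expected regret at least $\delta^3\Phi_q/36$.

Suppose first that $\kappa_q<6$, so that $\Phi_q\le36KL$. Give one uniformly random arm the constant mean $L$, and all others the constant mean $0$. Any policy makes on average at least $(K-1)/2$ pulls before it finds that arm. Its expected regret is therefore at least $KL/4$, which suffices.

From now on $\kappa_q\ge6$. Let $Q$ be the largest even integer with $Q\le\kappa_q/3$, so that $Q\ge\max(2,\kappa_q/6)$. For $0\le j\le q$, define
$$w\triangleq\delta Q\min(B,LQ),\qquad Q_j\triangleq Q^{2^j},\qquad d_j\triangleq w/Q_j,\qquad\Lambda\triangleq\delta Kw .$$
Then $d_j=Q_jd_{j+1}$ for $j<q$. Also $2d_0<B$, $d_0\le\delta LQ$, and $d_1\le L$.

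Since $\delta\Lambda\ge\delta^3\Phi_q/36$, it is enough to derive a contradiction from the following hypothesis.

> **(H)** The policy has expected regret at most $\delta\Lambda$ on every noiseless instance satisfying Assumption 1.

### A.1 Low regret synchronizes the arms

Call $y_t\triangleq L-m_t$ the *depth* of pull $t$. Let $Y_i(t)$ be the depth of the last pull of arm $i$ in rounds $1,\dots,t$, or $0$ if there is none. For $x\ge0$, define
$$D(x,t)\triangleq\sum_{s\le t}(y_s-x)_+,\qquad\tau(x)\triangleq\min\big(\{t\le T:D(x,t)>\Lambda\}\cup\{T\}\big).$$
The function $\tau$ is non-decreasing, and
$$D(x,\tau(x)-1)\le\Lambda.\tag{1}$$

**Lemma 1.** *Under (H), for every noiseless instance, every arm $i$, and every $x\ge0$,*
$$\mathbb P\big(D(x,T)>\Lambda\ \text{ and }\ Y_i(\tau(x))\le x\big)\le\delta .$$

*Proof.* Replace $\mu_i$ by $\max(\mu_i,L-x)$. This preserves Assumption 1. Run the policy on both instances with the same seed. On the event in the statement, the two runs agree through round $\tau(x)$. Hence the modified run also has $D(x,T)>\Lambda$.

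In the modified run, the pulls of depth greater than $x$ form a final segment of the pulls of each arm, and arm $i$ has none. Reassigning all of them to arm $i$ gives a feasible allocation and gains at least $D(x,T)$. So the regret of the modified run exceeds $\Lambda$ on this event. Markov's inequality and (H) conclude the proof. ∎

### A.2 The hard instances

Draw independent classes $z_1,\dots,z_K$ uniformly from $\{0,\dots,q\}$. Each arm starts at depth $0$. At each of its pulls, its depth is updated as follows, capped at $B$, and then observed.

- In class $0$, the depth increases by $L$.
- In class $j\ge1$, the depth increases by $d_j$ with probability $1/Q_j$, and otherwise stays the same.

All coins are independent and drawn before the game. Every realization satisfies Assumption 1.

**Lemma 2.** *The event $F\triangleq\{D(d_0,T)>\Lambda\}$ has probability at least $3/4$.*

*Proof.* Count the entries of depth at most $2d_0$ in an arm's whole sequence of depths. In class $0$ there are at most $2d_0/L\le Q$. In class $j\ge1$, their expected number is at most
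$$(2d_0/d_j+1)\,Q_j\le3Q^{2^{j+1}-1}.$$
Since $Q\le\kappa_q/3$, both bounds are at most $n/9$. By Markov's inequality, with probability at least $7/9$ all arms together have at most $T/2$ such entries. In that case at least $T/2$ pulls have depth above $2d_0$. Hence $D(d_0,T)\ge Td_0/2>\delta KQd_0=\Lambda$. ∎

Independently of everything else, draw independent digits $e_j$ uniformly from $\{0,\dots,Q_{j-1}/2-1\}$, for $1\le j\le q$. Set
$$x_0\triangleq0,\qquad x_j\triangleq x_{j-1}+e_jd_j,\qquad g_j\triangleq x_j+d_j\quad(0\le j\le q),\qquad g_{q+1}\triangleq x_q .$$
For $0\le j\le q$, the numbers $x_j$ and $g_j$ are consecutive multiples of $d_j$, and
$$x_j\le g_{q+1}\le g_{j+1}\le g_j-d_j/2,\qquad g_j\le g_0=d_0.\tag{2}$$

Let $t_j\triangleq\tau(g_j)$ for $1\le j\le q+1$, so that $t_{q+1}\le\dots\le t_1$. We call an arm $i$ *regular* in either of the following cases.

- It has class $0$ and is not pulled in $(t_{q+1},t_1]$.
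- It has class $j\ge1$, it satisfies $Y_i(t_{q+1})=g_j$, and its first pull after $t_{q+1}$ lies in $(t_{j+1},t_j]$.

**Lemma 3.** *Under (H), with probability at least $1/2$, at most $40q\delta K+8$ arms are irregular.*

*Proof.* We claim that an irregular arm $i$ of class $j$ has at least one of the following properties.

- **(a)** $j\ge1$, and $Y_i(t_{q+1})\le g_{q+1}$ or $Y_i(t_j)\le g_j$.
- **(b)** $j\ge1$ and $Y_i(t_{q+1})>g_j$.
- **(c)** $j\le q-1$, and arm $i$ has a pull of depth at least $g_j$ in $(t_{q+1},t_{j+1}]$.
- **(d)** $j=0$, and arm $i$ has a pull of depth less than $g_0$ in $(t_{q+1},t_1]$.

The claim is immediate for $j=0$. Let $j\ge1$ and suppose that (a), (b) and (c) fail. Then $Y_i(t_{q+1})$ is a multiple of $d_j$ in $(g_{q+1},g_j]$, so it equals $g_j$ by (2). All later pulls of the arm have depth at least $g_j$, so none lies in $(t_{q+1},t_{j+1}]$. Since $Y_i(t_j)>g_j$, one lies in $(t_{j+1},t_j]$. Thus the arm is regular.

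We now bound the expected number of arms of each type.

*Type (a).* On $F$, we have $D(x,T)>\Lambda$ for every $x\le d_0$. Condition on the classes, the instance and the digits, and apply Lemma 1 twice to each arm. The number of arms of type (a), multiplied by $\mathbb 1_F$, has expectation at most $2\delta K$.

*Type (b).* Call a round $t\le t_{q+1}$ *exposed* if its arm has some class $j\ge1$ and $Y_{i(t)}(t-1)=g_j$. Whether $t$ is exposed is determined by the classes, the digits, the seed, and the first $t-1$ rounds. Given these, the depth increases in an exposed round with probability $1/Q_j=d_j/w$. Every arm of type (b) has its depth increased in an exposed round. Their expected number is therefore at most
$$\frac1w\,\mathbb E\sum_{t\text{ exposed}}d_{z_{i(t)}} .$$

Map each exposed round to the previous pull of the same arm, which exists because $g_j>0$. This map is injective. The previous pull occurs before $t_{q+1}$, and by (2) it contributes $g_j-g_{q+1}\ge d_j/2$ to $D(g_{q+1},t_{q+1}-1)$. By (1), the sum above is at most $2\Lambda$. So type (b) contributes at most $2\Lambda/w=2\delta K$.

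*Type (c).* Fix $j\le q-1$. Condition on the classes, the whole run, and $e_1,\dots,e_j$. The digit $e_{j+1}$ is still uniform, and
$$(t_{q+1},t_{j+1}]\subseteq\big(\tau(x_{j+1}),\,\tau(x_{j+1}+d_{j+1})\big].\tag{3}$$
As $e_{j+1}$ ranges over its $Q_j/2$ values, the windows on the right are disjoint. They all end by round $\tau(g_j-d_j/2)$. By (1), at most $2\Lambda/d_j+1$ pulls up to that round have depth at least $g_j$. The expected number of such pulls in the window is thus at most
$$\frac2{Q_j}\Big(\frac{2\Lambda}{d_j}+1\Big)=4\delta K+\frac2{Q_j}.$$
Summing over $j$ gives at most $4q\delta K+2$.

*Type (d).* In the whole run, the arms of class $0$ have at most $Kd_0/L\le\delta KQ$ pulls of depth less than $d_0$. Averaging over the $Q/2$ disjoint windows in (3), with $j=0$, gives at most $2\delta K$.

Altogether, the number $Z$ of irregular arms satisfies $\mathbb E[Z\mathbb 1_F]\le10q\delta K+2$. Markov's inequality gives $\mathbb P(F\cap\{Z>40q\delta K+8\})\le1/4$. Lemma 2 completes the proof. ∎

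### A.3 Recovering the classes from one state

*Proof of Theorem 1.* Each pull uses a fresh coin. We may therefore generate the run from independent uniform variables $U_1,\dots,U_T$ on $[0,1]$: an arm of class $j\ge1$ pulled at round $t$ takes a step if and only if $U_t\le1/Q_j$. The joint law of the classes, seed, digits and run is unchanged, so Lemma 3 still holds.

The vector $z$ is independent of $(\omega,e,U)$. Hence we can fix $(\omega,e,U)$ so that at least half of the $(q+1)^K$ vectors $z$ give at most $k\triangleq\lfloor40q\delta K+8\rfloor$ irregular arms. Describe each such $z$ by:

1. the rounds $t_1,\dots,t_{q+1}$;
2. the state $S_{t_{q+1}}$;
3. the list of triples $(i,z_i,Y_i(t_{q+1}))$ for the irregular arms $i$.

This description determines $z$. To see this, simulate the policy from round $t_{q+1}+1$ to round $t_1$. When an unlisted arm is first pulled, at a round in $(t_{j+1},t_j]$, regularity tells us that its class is $j$ and its depth before the pull is $g_j$. We thus know the class and depth of every arm at the moment it is pulled. Using $U_t$, we compute its reward, its new depth, and the next state. At the end, the unlisted arms that were never pulled have class $0$.

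A triple takes at most $K(q+1)(T+1)\le T^4-1$ values, because $q+1\le K\le T$. Padding the list with blanks, we get at most $2^MT^{q+1+4k}$ descriptions. Therefore
$$K\log_2(q+1)-1\le M+(q+33+160q\delta K)\log_2T .$$
We have $160q\delta\log_2T=\eta/2$ and $M\le(\log_2(q+1)-\eta)K$. It follows that
$$\eta K/2\le1+(q+33)\log_2T\le35q\log_2T.$$
This contradicts $K\ge100q\log_2(T)/\eta$, so (H) is false. ∎

## B Proof of core NEST guarantees

Since $P\le2\kappa_q\le2\sqrt n$, the parameters satisfy
$$V\ge L+2\beta,\qquad\rho\ge256\beta\sqrt n,\qquad K\rho\le512\,\Phi_q+256\beta\sqrt{KT}.\tag{4}$$
Let $H\triangleq\lfloor\log_2n\rfloor+1$, and let $a_0$ be the lower endpoint of the root containing $I_q$. A *split* replaces a cell by one of its halves. A *move* replaces $I$ by $\operatorname{next}(I)$.

**Lemma 4.** *The following statements hold for every sequence of rewards.*

1. *The cells stay nested, every change of $I_j$ is a split or a move, and $I_j$ never takes the same value twice. When $I_q$ enters a new root, all cells become that root.*
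2. *Every cell used has generation less than $H$ and length at least $2\beta/\sqrt n$.*
3. *Within one root, $I_1$ takes at most $P+1$ values.*

*Proof.* (1) Changes of $I_q$ are splits or moves by definition. We proceed by downward induction on $j$. If $I_{j+1}$ is split, or moves while $a_{j+1}>a_j$, its new value is a strict descendant of $I_j$. Then $I_j$ either stays or is split. If $I_{j+1}$ moves while $a_{j+1}=a_j$, its new value is $\operatorname{next}(I_j)$, and $I_j$ moves there too. This case includes every entry into a new root.

Both kinds of change advance in depth-first order, with upper halves first, so no value is repeated. Repeated moves reach a new root, where every arm is awake. In particular, there cannot be infinitely many consecutive passes without a pull.

(2) The cell $I_q$ is split only after a pass with $K\rho/|I_q|\le T$ pulls. Its halves then have length at least $\rho/(2n)\ge V/n$, and moves never decrease the length. So all lengths are at least $\min(V,\rho/(2n))$. This is at least $V/n$, and by (4) it is at least $2\beta/\sqrt n$.

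(3) Let $\nu_j$ be the number of changes of $I_j$ inside the root, not counting entry and exit. Let $\nu_{q+1}\triangleq n$.

The strict ancestors of $\operatorname{next}(I)$ are strict ancestors of $I$. By induction on time, every strict ancestor of $I_j$ is therefore an earlier value of $I_j$ that was split. So $\nu_j$ is at most twice the number of splits of $I_j$ in this root.

The root has $2^h$ cells of generation $h$. Splitting one of them uses up $64P2^h$ changes of $I_{j+1}$ if $j<q$, and $64KP2^h$ pulls if $j=q$. For any $A\ge0$, summing two geometric series gives $\sum_{h\ge0}\min(2^h,A2^{-h})\le4\sqrt A$. Hence
$$\nu_j\le2\sum_{h\ge0}\min\Big(2^h,\frac{\nu_{j+1}}{64P2^h}\Big)\le\sqrt{\nu_{j+1}/P}.$$
Since $\nu_{q+1}\le P^{2^{q+1}-1}$, we obtain $\nu_j\le P^{2^j-1}$ for all $j$. In particular, $\nu_1\le P$. ∎

Call a pull *closing* if it leads to step 3 of VISIT, and *ordinary* otherwise. An arm with label $j<q$ sleeps until $I_j$ changes, and an arm is visited at most once per pass. This gives the following property.

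> **(L)** For each value of $I_j$, each arm has at most one closing pull that assigns the label $j$.

Let $\xi$ be the event that
$$\Big|\sum_{t\in J}\varepsilon_t\Big|\le\sigma\sqrt{8|J|\ln T}\quad\text{for every interval }J\subseteq\{1,\dots,T\}.$$
The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\xi)\ge1-2/T^2$. On $\xi$, we have $|r_t-m_t|\le\beta$. Moreover, over any $s$ consecutive pulls of a visit, the sum of $[a_q-r_t]$ is within $\beta\sqrt s$ of the sum of $a_q-m_t$. Here we used that rounding contributes at most $s\sigma/\sqrt T\le\sigma\sqrt s$.

**Lemma 5.** *On $\xi$, the following statements hold.*

1. *The next mean of every arm is always at most the upper endpoint of $I_q$.*
2. *If a visit has $s$ ordinary pulls, the sum of $(a_q-m_t)_+$ over them is at most $2\beta\sqrt s$.*
3. *Every pull satisfies $m_t\ge a_0-2V$.*

*Proof.* When $\sigma>0$, the statistic $W$ is the largest sum of $[a_q-r_t]$ over a possibly empty final segment of the visit.

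(1) We first show that a closing pull assigning the label $j$ has $m_t\le a_j$. This is clear if $r_t+\beta\le a_j$. Otherwise $j=q$ and $W>\beta\sqrt s$. Some final segment then has $\sum(a_q-m_t)>0$, and its last mean is its smallest.

After a finished pass, the visited arms are thus at most $a_q$. An arm sleeping with label $j$ is at most $a_j\le a_q$, since $I_j$ has not changed since it got that label. The value $a_q$ is the upper endpoint of the next cell. An abandoned pass leaves the upper endpoint unchanged, and initially that endpoint is $L$.

(2) The ordinary pulls with $m_t<a_q$ form a final segment of the ordinary pulls. After the last ordinary pull we have $W\le\beta\sqrt s$, which gives the bound. If $\sigma=0$, this segment is empty.

(3) If $B\le2LP$, then $V\ge B$ and $m_t\ge L-B\ge a_0$. Otherwise $V\ge(P+1)L$. We show by induction that, on entry to each root, all next means are at least $a_0-2\beta-L$. This holds for the first root, where $a_0\le0$.

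A pull with $m_t>a_0-2\beta$ leaves the next mean of its arm above $a_0-2\beta-L$. Any other pull has $r_t+\beta\le a_0\le a_1$, so it is closing and assigns the label $1$. By (L) and Lemma 4, each arm has at most $P+1$ such pulls in the root. Throughout the root, all next means therefore stay at least
$$a_0-2\beta-L-(P+1)L\ \ge\ (a_0-V)-2\beta-L .$$
This is the induction hypothesis for the next root. By (4), it is also at least $a_0-2V$. ∎

## C Minimax regret analysis of NEST

*Proof of Theorem 2.* The memory bound was shown in Sect. 3. Since $R_T\le LT^2$ always, the complement of $\xi$ contributes at most $2L$ to the expected regret. We work on $\xi$.

Let $\theta$ be the upper endpoint of $I_q$ during round $T$. By Lemma 5(1), every entry $\mu_i(k)>\theta$ has been pulled. Hence $J^\star\le T\theta+\sum_t(m_t-\theta)_+$, that is,
$$R_T\le\sum_{t\le T}(\theta-m_t)_+ .\tag{5}$$
This is a form of the overpull decomposition of Seznec et al. (2019). We call $(\theta-m_t)_+$ the *cost* of pull $t$.

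Consider only the passes that contain a pull, and define the *gap* of a pass as $\Delta\triangleq a_q-\theta$. The upper endpoint of $I_q$ never increases, so $\Delta\ge-|I_q|$. A pass is *near* if $\Delta<|I_q|$, and *far* otherwise.

Each cell is used by at most one pass. There are thus at most two near passes per generation, and at most $2H$ in total. Among the far passes with cells of length $d$, the $k$-th smallest gap is at least $kd$. Summing over $k\le T$ and over the dyadic lengths $d\ge2\beta/\sqrt n$ gives
$$\sum_{\text{far passes}}\frac{\beta^2}{\Delta}\le\beta\sqrt n\,(1+\ln T)\le\frac{\rho\,(1+\ln T)}{256}.\tag{6}$$
This also holds trivially when $\beta=0$. We now split the sum in (5) into four parts.

**Near passes.** A pull costs at most $|I_q|+(a_q-m_t)_+$. A pass has at most $K\rho/|I_q|$ pulls and at most $K$ visits. By Lemma 5(2) and the Cauchy–Schwarz inequality, its ordinary pulls cost at most $K\rho+2\beta\sqrt{KT}$. Each closing pull costs at most $3V$, by Lemma 5(3) and $\theta\le a_0+V$. So a near pass costs at most $2K\rho$, and all near passes together cost at most $4HK\rho$.

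**Ordinary pulls in far passes.** Each arm has at most one visit whose ordinary pulls include both a mean at least $\theta$ and a mean below $\theta$. Since $\theta\le a_q$, Lemma 5(2) and the Cauchy–Schwarz inequality bound the total cost of the ordinary pulls of these visits by $2\beta\sqrt{KT}\le K\rho/128$.

If all $s$ ordinary pulls of a visit have means below $\theta$, they cost at most
$$2\beta\sqrt s-s\Delta\le\beta^2/\Delta.$$
By (6), such visits contribute at most $K\rho(1+\ln T)/256$. The remaining ordinary pulls cost nothing.

**Closing pulls in far passes that assign the label 1.** By Lemma 5(3), such a pull costs at most $3V$, and it costs nothing unless $a_0\in[\theta-V,\theta+2V)$. At most three roots satisfy this condition. By (L) and Lemma 4(3), the total cost is at most $9K(P+1)V\le K\rho$.

**Closing pulls in far passes that assign a label $j\ge2$.** For a real number $x$, let $\Sigma_j(x)$ be the sum of $(x-a_{j-1})_+$ over the closing pulls that assign the label $j$ while $a_q\ge x$. A nonzero term has $a_{j-1}<x\le a_q$. Hence $x\in I_{j-1}$, and the term is at most $|I_{j-1}|$.

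At most $H$ values of $I_{j-1}$ contain $x$. During the passes in which $I_{j-1}$ has a given value $I$, the counter $k_{j-1}$ allows $I_j$ to take at most $\rho/|I|$ values. By (L),
$$\Sigma_j(x)\le HK\rho\qquad\text{for every }x.$$

A pull that assigns the label $j$ has $r_t+\beta>a_{j-1}$, so it costs at most $(\theta+2\beta-a_{j-1})_+$. If $\Delta\ge2\beta$, this is a term of $\Sigma_j(\theta+2\beta)$. If $\Delta<2\beta$, it is at most $(\theta-a_{j-1})_++4\beta^2/\Delta$, and the first summand is a term of $\Sigma_j(\theta)$. By (6), the total cost over all $j\ge2$ is at most
$$2(q-1)HK\rho+K\rho(1+\ln T)/64.$$

Adding the four parts, we obtain on $\xi$
$$R_T\le K\rho\,\big(2(q+1)H+2+\ln T\big).$$
The bound on $K\rho$ in (4), together with $2L\le\Phi_q$, proves the theorem. ∎
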